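\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CRP}{\textsc{CRP}}

\title{One Half Is the Asymptotically Optimal Accommodating Ratio\\ for Randomized Fair Seat Reservation with Unit Prices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A railway that sells tickets first-come, first-serviced must accept every request that fits and assign it a seat or a coach at once. We ask what such a fair policy can guarantee when all passengers pay the same price and the request sequence is accommodating, meaning that everybody could be seated in hindsight. For individual passengers, Boyar and Larsen (1999) showed that every fair policy serves at least half of the requests. Bach et al.\ (2003) showed that this is asymptotically tight for deterministic policies, and left the optimal randomized guarantee between $1/2$ and $7/9$. We close this gap asymptotically. With $m$ seats and $d$ legs, no randomized fair policy guarantees more than $1/2+O(\min\{m,d\}^{-1/7})$ against an oblivious adversary. For coaches of any capacity, the limit is again $1/2$ as the number of coaches grows, provided that the line is long enough. If groups of two are allowed, the best guarantee with $m$ coaches on a long line is at most $5/m$. In contrast, a simple policy that may reject voluntarily serves a $1-O(\sqrt{\delta\log(1/\delta)})$ fraction of the passengers of any accommodating sequence in expectation, on every line, when each group occupies at most a small fraction $\delta$ of a coach.
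\end{abstract}

\section{Introduction}

This article studies what a railway can guarantee when it must sell tickets in order of arrival and assign coaches on the spot. Our setting is the coach reservation problem (\CRP) of \citet{CR24}. Requests for trips along a line arrive one at a time, and each accepted party must stay in one coach for its whole trip. Under the \emph{first-come, first-serviced} (FCFS) rule, a request may be rejected only if no coach has room for it. Cardonha and Raghunathan report that Shinkansen tickets are sold in this way.

They also study a \emph{strict} rule (SFCFS), under which coach assignments are postponed, but a request must be accepted whenever some rearrangement makes room for it. In their experiments on a line with four legs, the FCFS policy \texttt{RandomFit}, which picks a feasible coach at random, earns almost exactly as much as SFCFS. This raises the question of how far random coach choices can substitute for the right to postpone them.

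The cleanest test uses unit prices and \emph{accommodating} sequences, in which all requests can be seated together. SFCFS serves everybody on such a sequence, so every passenger lost by an FCFS policy is lost through its assignments. When each coach is a single seat, this is the unit price seat reservation problem of \citet{BL99}, who proved that every fair policy serves at least half of the passengers. \citet{Bach03} proved that deterministic policies can do no better asymptotically once there are three seats. For randomized policies, they proved an asymptotic upper bound of $7/9$. To our knowledge, the gap between $1/2$ and $7/9$ has remained open since. We show that the answer for many seats and many legs is $1/2$, and that larger coaches do not change this limit.

\subsection{Technical Background and Challenges}

An adversary facing a deterministic policy knows the seating plan and can choose the requests that this plan handles worst. An oblivious adversary facing a randomized policy does not know the plan. Since the sequence is accommodating, some series of choices seats everybody, and a policy that guesses can be expected to get many local choices right.

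Lower bounds for randomized algorithms often overcome this by repeating a trap until one copy succeeds. With unit prices, however, the requests in the unsuccessful copies count in the policy's favor. To reach the ratio $1/2$, nearly every accepted request must cause one rejection.

Our construction uses its randomness only once. With $O(m)$ requests, it shuffles the $m$ seats so that the state of the train becomes predictable in aggregate, whatever the policy has done. From that state, we run $T$ rounds of requests whose placement is essentially forced and which together leave about $Tm$ unusable gaps. The main point of the analysis is that deviations from the predicted state do not grow from round to round, even if the policy tries to amplify them. For large $T$, the cost of the shuffle is negligible.

\subsection{Contributions of this work}

All results below concern unit prices, accommodating sequences, and an oblivious adversary that controls the arrival order. The train has $m$ coaches of capacity $\omega$, and the line has $d$ legs.

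Our main result is for $\omega=1$. Theorem~\ref{thm:seats} shows that no randomized FCFS policy guarantees more than
\[
\frac12+O\bigl(\min\{m,d\}^{-1/7}\bigr)
\]
of the passengers. The bound requires no relation between $m$ and $d$. It holds even if the policy knows the number of requests and the distribution from which the sequence is drawn.

We then consider coaches of arbitrary capacity. For individual passengers, Theorem~\ref{thm:coaches} gives the bound $1/2+O(m^{-1/22})$ for every $\omega$, on lines that are long enough in terms of $m$ and $\omega$. Every FCFS policy still guarantees $1/2$ (Proposition~\ref{prop:half}), so this limit is also tight. If $\omega\ge2$ and passengers may travel in pairs, the guarantee on long lines is at most $5/m$ (Proposition~\ref{prop:groups}).

Finally, we show that for small groups these losses come from the combination of fairness and immediate assignment. If groups have at most $\delta\omega$ members, with $\delta\le1/200$, a policy that assigns immediately but may reject voluntarily guarantees $1-7\sqrt{\delta\ln(1/\delta)}$ for all $m$ and $d$ (Theorem~\ref{thm:unfair}).

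\section{Literature Review}

\citet{BL99} introduced the seat reservation problem and the restriction to accommodating sequences. On unrestricted sequences, the competitive ratio of deterministic fair policies is of order $1/d$; see \citet{MO10} for improved constants. Besides the bounds quoted above, \citet{Bach03} give tight analyses of First-Fit and of the uniformly random policy for two seats. The problem has also been examined under other performance measures \citep{BM08,BEFLL18}. \citet{BKN04} allow passengers to change seats during the trip, and \citet{FL03} postpone the seat assignments.

Seat assignment is a form of online interval coloring. \citet{KT81} showed that the optimal deterministic competitive ratio for the number of colors is $3$, and \citet{LV98} extended the lower bound to randomized algorithms. Such bounds need the algorithm to fail in only one place, so they do not show that a large fraction of the requests is rejected.

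The revenue management literature studies seat assignment with known demand distributions and voluntary rejections \citep{Zhu23,HW25}; see also \citet{CMT19} on pricing for intervals. \citet{CR24} add coaches, groups and the two fairness rules. They analyze policies without fairness constraints under stochastic arrivals, building on \citet{NR19}, and evaluate the fair policies numerically.

We use several standard tools: the distributional method of \citet{Yao77}, the martingale for sampling without replacement \citep{Ser74}, and randomized rounding with alteration, as applied to intervals by \citet{CCKR11}. Lemma~\ref{lem:isolate} is a randomized version of the familiar nested-interval adversary, which appears for example in \citet{AHLMS11}.

\section{Problem Description and Notation}

We write $[n]=\{1,\dots,n\}$. The line has stations $0,1,\dots,d$, and a \emph{leg} joins two consecutive stations. The itinerary $[a,b]$ consists of the legs between stations $a$ and $b$. Two itineraries \emph{meet} if they share a leg, so $[a,b]$ and $[b,c]$ do not meet.

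The train has $m$ coaches, each with $\omega$ seats. A request consists of an itinerary and a group size, and it is \emph{individual} if the size is one. An accepted request is assigned in its entirety to one coach, and no coach may carry more than $\omega$ passengers on any leg. Each passenger served yields one unit of revenue.

A sequence of requests is \emph{accommodating} if some feasible assignment accepts all of them. The \emph{demand} on a leg is the number of passengers, accepted or not, whose itineraries contain it. An accommodating sequence has demand at most $m\omega$ on every leg. For individual requests the converse also holds, because an interval graph can be colored with as many colors as its largest clique has vertices.

\subsection{Fairness Constraints}

An online policy irrevocably rejects or assigns each request before seeing the next. It is an \emph{FCFS policy} if it rejects a request only when no coach has room for it on its entire itinerary. A randomized FCFS policy must obey this rule for every outcome of its random choices. Example~\ref{ex:frag} shows how such a policy can lose passengers.

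\begin{example}[Fragmentation]\label{ex:frag}
Take two coaches and two legs. Suppose that $\omega$ individual requests for $[0,1]$ are placed in the first coach, and $\omega$ individual requests for $[1,2]$ in the second. Half of the seats are empty on each leg, yet a request for $[0,2]$ must be rejected.
\end{example}

Thus total occupancy does not determine whether a request fits. In particular, the sufficient condition in Remark~1 of \citet{CR24} can fail for itineraries with several legs, and we do not use it.

\subsection{The Accommodating Ratio}

The \emph{accommodating ratio} of a policy is the minimum, over nonempty accommodating sequences, of the expected fraction of passengers served. The sequence is fixed before the policy makes its random choices. We write $\alpha(m,\omega,d)$ for the best ratio of a randomized FCFS policy when all requests are individual.

Proposition~\ref{prop:half} is the guarantee of \citet{BL99}, stated for coaches. We include a short proof for completeness.

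\begin{proposition}\label{prop:half}
On an accommodating sequence of individual requests, every FCFS policy accepts at least half of the requests. Hence $\alpha(m,\omega,d)\ge1/2$.
\end{proposition}

\begin{proof}
Consider the final assignment, and let $\ell_0$ be a dummy leg before the start of the line. Given $\ell_{j-1}$, consider the rejected requests that lie entirely after $\ell_{j-1}$. If there are none, stop. Otherwise, let $r_j$ be one whose last leg is leftmost, and call that leg $\ell_j$. Every rejected request contains some $\ell_j$.

The demand on $\ell_j$ is at most $m\omega$, so the number of rejected requests containing $\ell_j$ is at most the number of empty seats on $\ell_j$. Since $r_j$ was rejected, each coach is full on some leg of $r_j$. A coach with $e$ empty seats on $\ell_j$ therefore holds at least $e$ accepted requests whose last legs lie strictly between $\ell_{j-1}$ and $\ell_j$. Summing over the coaches and over $j$ shows that there are no more rejections than acceptances.
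\end{proof}

\section{FCFS Policies for Individual Seats}\label{sec:seats}

This section proves that Proposition~\ref{prop:half} is asymptotically tight for randomized policies when $\omega=1$. We refer to the coaches as seats.

\subsection{Description of the Instance}

Fix an integer $T\ge3$, and set $K=T^2$ and $M=T^7$. Until the proof of Theorem~\ref{thm:seats}, we assume that $m=uM$ for a positive integer $u$. Define the integers
\[
q=\frac{m}{KT},\qquad b_i=(T-i)q,\qquad k_i=2(T-i)\qquad(0\le i\le T),
\]
and note that $k_iq=2b_i$.

The line begins with $M+1$ legs used for the shuffle, followed by $T$ \emph{zones} of $4K$ legs each. For $i\in[T]$ and $k\in[K]$, let
\[
x_{i,k}=M+1+4\bigl((i-1)K+k-1\bigr),\qquad
J_{i,k}=[x_{i,k},x_{i,k}+2],\qquad
S_{i,k}=[x_{i,k}+2,x_{i,k}+4].
\]
Zone $i$ alternates between the \emph{junctions} $J_{i,k}$ and the \emph{spacers} $S_{i,k}$. The last station is $d_0=M+1+4KT<2T^7$. A junction $J_{i,k}$ is \emph{active} if $i<T$ and $k_i<k<K$.

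The only random ingredient is a map $\lambda:[M]\to[K]$, drawn uniformly from the maps that take each value exactly $M/K$ times. All requests are individual. They arrive in five stages, with every index running in increasing order.

\begin{enumerate}
\item \textbf{Heads and tails.} For each $p\in[M]$, request $u$ copies of $[0,p]$. These are the \emph{heads}. Then, for each $t\in[T]$, request $Kq$ copies of $[x_{t,K}+2,d_0]$. These are the \emph{tails} of index $t$.

\item \textbf{Generation $0$.} For each $p\in[M]$, request $u$ copies of $[p,x_{1,\lambda(p)}]$. These requests have \emph{label} $\lambda(p)$. Each label is given to $m/K=b_0$ requests.

\item \textbf{Generations $1$ to $T-1$.} For each $i\in[T-1]$, and then for each $k\in[K]$, request $b_i$ copies of $[x_{i,k}+2,x_{i+1,k}]$. These requests have generation $i$ and label $k$.

\item \textbf{Local requests.} For each $i\in[T-1]$, and then for each $k$ with $k_i\le k<K$, request $b_i$ copies of the \emph{link} $[x_{i,k},x_{i,k}+6]$. If $k>k_i$, follow them with $q$ copies of the \emph{plug} $[x_{i,k},x_{i,K}+2]$.

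\item \textbf{Probes.} For each active junction $J_{i,k}$, request $b_i$ copies of $[x_{i,k}-1,x_{i,k}+1]$ and $b_i$ copies of $[x_{i,k}+1,x_{i,k}+3]$.
\end{enumerate}

The construction is meant to work as follows. Stage~1 gives each seat one head and one tail. We call the index of the tail the \emph{expiry} of the seat. Stage~2 spreads the seats of each expiry almost evenly over the labels. In the ideal case, each junction of zone $i$ releases exactly $q$ seats of every expiry $t\ge i$.

A seat of expiry $i$ cannot take a request of generation $i$, because its tail is in the way. The $b_i$ requests with label $k$ are therefore forced onto the other $b_i$ seats released at $J_{i,k}$. This leaves a gap of two legs on each of these seats, and it reproduces the ideal case in the next zone. The local requests then occupy the released seats of expiry $i$. On an active junction, only the gaps of two legs remain empty, and each probe extends one leg beyond them.

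\subsection{Analysis of the Instance}

Lemma~\ref{lem:demand} computes the demand on every leg.

\begin{lemma}[Demand]\label{lem:demand}
For every $\lambda$, the sequence is accommodating. Each leg of $J_{i,k}$ lies in at most $kq$ local requests. If $J_{i,k}$ is active, Stages 1--4 place demand exactly $m-b_i$ on each of its legs.
\end{lemma}

\begin{proof}
For $0\le p\le M$, the leg $[p,p+1]$ lies in $(M-p)u$ heads and $pu$ requests of generation $0$, so its demand is $m$.

Among the requests of Stages 1--3, a leg of $J_{i,k}$ lies in the tails of index below $i$, the requests of generation $i-1$ with label above $k$, and the requests of generation $i$ with label below $k$. Their number is
\[
(i-1)Kq+(K-k)b_{i-1}+(k-1)b_i=m-kq-b_i .
\]
This includes the case $i=T$, since $b_T=0$. On $S_{i,k}$, the requests of generation $i$ with label $k$ are added, as are the tails of index $i$ if $k=K$. The demand of Stages 1--3 on $S_{i,k}$ is thus $m-kq$ for $k<K$, and $m$ for $k=K$.

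Now let $i<T$ and $k_i\le k<K$. Both $J_{i,k}$ and $S_{i,k}$ lie in $(k-k_i)q=kq-2b_i$ plugs. The links add $b_i$ on $S_{i,k}$. They add $2b_i$ on $J_{i,k}$ if $k>k_i$, and $b_i$ if $k=k_i$. The only other legs used by local requests are those of the junctions $J_{i,K}$ with $i<T$, where the local demand is $(K-1)q-b_i$.

After Stage~4, the demand is therefore at most $m$ everywhere. It is exactly $m-b_i$ on the active junctions of zone $i$ and on the spacers next to them. The probes of zone $i$ use only these legs, and distinct probe itineraries do not meet. Hence the total demand is at most $m$ on every leg.
\end{proof}

For the next three lemmas, fix a deterministic FCFS policy. The $m$ heads share the first leg, the $m$ tails share the last leg, and no head meets a tail. All of them are therefore accepted, and exactly $Kq$ seats receive each expiry. This assignment does not depend on $\lambda$.

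All requests of one generation share a leg, so a seat carries at most one of them. For $0\le i<t\le T$ and $0\le k\le K$, let $B_i(t,k)$ be the number of seats of expiry $t$ that receive a request of generation $i$ with label above $k$. Its ideal value is $(K-k)q$. We measure the shortfall by
\[
D_i(t,k)=(K-k)q-B_i(t,k),\qquad
a_i(t)=\max_{0\le k\le K}D_i(t,k),\qquad
\Phi_i=\sum_{t>i}a_i(t).
\]
Since $D_i(t,K)=0$, every $a_i(t)$ is nonnegative. Only $(K-k)b_i$ requests of generation $i$ have a label above $k$, so
\begin{equation}\label{eq:sum}
\sum_{t>i}D_i(t,k)\ge0 .
\end{equation}

Lemma~\ref{lem:shuffle} shows that the initial shortfall is small, regardless of how the policy pairs heads with tails.

\begin{lemma}[Shuffle]\label{lem:shuffle}
$\E[\Phi_0]\le 4m/T^3$.
\end{lemma}

\begin{proof}
A request of generation $0$ that starts at station $p$ meets no tail. It fits a seat exactly when the head of that seat ends at or before $p$ and the seat has no request of generation $0$ yet. By induction on $p$, the $u$ requests starting at $p$ are accepted and placed on the $u$ seats with head $[0,p]$.

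Fix $t$, and let $w_p$ be the number of seats with head $[0,p]$ and expiry $t$. These numbers do not depend on $\lambda$. They satisfy $0\le w_p\le u$ and $\sum_pw_p=m/T$, so $\sum_pw_p^2\le m^2/(MT)$.

Generate $\lambda$ from a uniformly random permutation $\pi$ of $[M]$, giving label $K$ to the first $M/K$ entries, label $K-1$ to the next $M/K$, and so on. Let
\[
Y_r=\sum_{j=1}^r\Bigl(w_{\pi(j)}-\frac{m}{MT}\Bigr)\qquad(0\le r\le M).
\]
Then $D_0(t,k)=-Y_{(K-k)M/K}$, so $a_0(t)\le\max_r|Y_r|$.

Since $Y_M=0$, the conditional expectation of $Y_{r+1}-Y_r$ given $\pi(1),\dots,\pi(r)$ is $-Y_r/(M-r)$. Hence $Y_r/(M-r)$ is a martingale for $r<M$. Put $h=\lfloor M/2\rfloor$. Doob's $L^2$ maximal inequality gives
\[
\E\Bigl[\max_{r\le h}Y_r^2\Bigr]\le \frac{4M^2}{(M-h)^2}\,\E[Y_h^2]\le16\,\E[Y_h^2].
\]
A sum sampled without replacement has no more variance than one sampled with replacement, so $\E[Y_h^2]\le (h/M)\sum_pw_p^2\le m^2/(2MT)$. Reversing $\pi$ gives the same maximal bound for $r\ge M-h$. Therefore $\E[\max_rY_r^2]\le16m^2/(MT)$, and
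\[
\E[a_0(t)]\le \frac{4m}{\sqrt{MT}}=\frac{4m}{T^4}.
\]
Summing over the $T$ expiries completes the proof.
\end{proof}

The shortfall gives the policy some freedom in Stage~3, which it can use to move seats between labels. Lemma~\ref{lem:conserve} shows that this never increases the total shortfall. Let $\rho_i(k)$ be the number of rejected requests of generation $i$ with label at most $k$, and write $\rho_i=\rho_i(K)$. We have seen that $\rho_0=0$. A seat is \emph{sealed} at $J_{i,k}$ if it carries requests of generations $i-1$ and $i$ that both have label $k$.

\begin{lemma}[Conservation]\label{lem:conserve}
For every $\lambda$ and every $i\in[T-1]$:
\begin{enumerate}
\item[(a)] $\rho_i\le a_{i-1}(i)$;
\item[(b)] $\Phi_i\le\Phi_{i-1}$;
\item[(c)] for each $k\in[K]$, at least $b_i-\Phi_{i-1}$ seats are sealed at $J_{i,k}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Call the requests of generation $i-1$ \emph{old} and those of generation $i$ \emph{new}. A new request with label $k$ fits a seat exactly when the seat has expiry above $i$, has no old request with label above $k$, and has no new request yet.

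For $0\le k\le K$, let $f(k)$ count the seats of expiry above $i$ that carry neither an old request with label above $k$ nor a new request with label at most $k$. There are $Kb_i$ seats of expiry above $i$, and no seat carries requests of both kinds. Hence
\begin{equation}\label{eq:idle}
f(k)=Kb_i-\sum_{t>i}B_{i-1}(t,k)-\bigl(kb_i-\rho_i(k)\bigr)
=\rho_i(k)+\sum_{t>i}D_{i-1}(t,k).
\end{equation}

(a) Assume $\rho_i>0$, and let $k$ be the largest label of a rejected new request. Any seat counted by $f(k)$ could have taken that request, so the FCFS rule gives $f(k)=0$. By \eqref{eq:idle}, and by \eqref{eq:sum} for generation $i-1$,
\[
\rho_i=\rho_i(k)=-\sum_{t>i}D_{i-1}(t,k)\le D_{i-1}(i,k)\le a_{i-1}(i).
\]

(b) For $t>i$, let $y_t$ be the number of seats of expiry $t$ that receive no new request. By \eqref{eq:idle}, $\sum_{t>i}y_t=f(K)=\rho_i$. A seat whose old label is above $k$ receives either a new label above $k$ or no new request. Thus $B_i(t,k)\ge B_{i-1}(t,k)-y_t$ for every $k$, and so $a_i(t)\le a_{i-1}(t)+y_t$. Summing over $t>i$ and using (a),
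\[
\Phi_i\le\Phi_{i-1}-a_{i-1}(i)+\rho_i\le\Phi_{i-1}.
\]

(c) Exactly $b_i-\rho_i(k)+\rho_i(k-1)$ seats receive a new request with label $k$. If such a seat is not sealed at $J_{i,k}$, it has no old request with label above $k-1$, so it is counted by $f(k-1)$. By \eqref{eq:idle} and (a), the number of sealed seats is at least
\[
b_i-\rho_i(k)-\sum_{t>i}D_{i-1}(t,k-1)
\ge b_i-a_{i-1}(i)-\sum_{t>i}a_{i-1}(t)=b_i-\Phi_{i-1}.\qedhere
\]
\end{proof}

In particular, $\Phi_i\le\Phi_0$ and $\rho_i\le\Phi_0$ for all $i$. Lemma~\ref{lem:probes} uses these bounds to show that few probes find a seat.

\begin{lemma}[Accepted probes]\label{lem:probes}
For every $\lambda$, the policy accepts at most $8KT\,\Phi_0$ probes.
\end{lemma}

\begin{proof}
Fix an active junction $J_{i,k}$. A local request that meets a junction contains it. We first show that at most $\Phi_0$ rejected local requests contain $J_{i,k}$.

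Suppose there is such a request, and let $r$ be the last one to arrive. It starts at $x_{i,j}$ for some $j\le k$. Local requests arrive in order of their origins, so every rejected local request containing $J_{i,k}$ also contains $J_{i,j}$. Consider the seats of expiry $i$ that have no request of generation $i-1$ with label above $j$. By \eqref{eq:sum}, their number is
\[
Kq-B_{i-1}(i,j)=jq+D_{i-1}(i,j)\ge jq-\sum_{t>i}D_{i-1}(t,j)\ge jq-\Phi_0 .
\]
After Stage~3, these seats are empty on $[x_{i,j},x_{i,K}+2]$, which contains $r$. Since $r$ was rejected, each of them carries an earlier local request that meets $r$. That request starts no later than $r$, so it contains $J_{i,j}$. By Lemma~\ref{lem:demand}, at most $jq$ local requests contain $J_{i,j}$. At most $\Phi_0$ of them are therefore rejected, which proves the claim.

Stages 1--4 place demand $m-b_i$ on each leg of $J_{i,k}$. The rejected part of this demand is at most $\rho_{i-1}+\rho_i+\Phi_0\le3\Phi_0$. After Stage~4, at most $b_i+3\Phi_0$ seats are thus empty on each of these legs.

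A seat sealed at $J_{i,k}$ is empty on $J_{i,k}$ after Stage~3, and it is occupied on the legs immediately before and after $J_{i,k}$. Every local request or probe that meets $J_{i,k}$ uses one of those two legs. The seat therefore stays empty on $J_{i,k}$ and can take no probe of this junction. By Lemma~\ref{lem:conserve}, there are at least $b_i-\Phi_0$ such seats.

It follows that each of the two probe itineraries of $J_{i,k}$ fits at most $4\Phi_0$ seats. There are at most $KT$ active junctions, which gives the bound.
\end{proof}

Theorem~\ref{thm:seats} follows because the probes make up almost half of the sequence.

\begin{theorem}\label{thm:seats}
Let $T\ge3$ be an integer, and let $\omega=1$, $m\ge T^7$ and $d\ge2T^7$. There is a distribution over accommodating sequences of individual requests, all of the same length $n\ge T$, on which every randomized FCFS policy accepts at most $(1/2+36/T)\,n$ requests in expectation. Consequently, for all $m$ and $d$,
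\[
\frac12\le\alpha(m,1,d)\le\frac12+O\bigl(\min\{m,d\}^{-1/7}\bigr).
\]
\end{theorem}

\begin{proof}
Let $m'=M\lfloor m/M\rfloor$. Begin with $m-m'<m'$ requests for the whole line. These are accepted and leave $m'$ empty seats. Then present the five stages for $m'$ seats on the first $d_0$ legs. The number of requests in each stage does not depend on $\lambda$.

We have $K\sum_{i=1}^{T-1}b_i=m'(T-1)/2$. Stages 1 and 2 contain $3m'$ requests, and Stage~3 contains $m'(T-1)/2$. There are at most $m'(T-1)/2$ links and at most $m'$ plugs. Including the initial requests, the number $A$ of requests other than probes satisfies
\[
3m'\le A\le m'(T+4).
\]
Each zone $i<T$ has more than $K-2T$ active junctions, so the number $W$ of probes satisfies
\[
W\ge2(K-2T)\sum_{i=1}^{T-1}b_i=\Bigl(1-\frac2T\Bigr)m'(T-1)\ge m'(T-3).
\]
In particular, $n=A+W\ge m'T$.

Since $KT=T^3$, Lemmas~\ref{lem:shuffle} and~\ref{lem:probes} show that a deterministic FCFS policy accepts at most $32m'$ probes in expectation. Its expected number of acceptances is at most
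\[
A+32m'=\frac n2+\frac{A-W}{2}+32m'\le\frac n2+36m'\le\Bigl(\frac12+\frac{36}{T}\Bigr)n .
\]
The same bound holds for a randomized policy, by conditioning on its random choices. For each randomized policy, some fixed $\lambda$ then gives at most this expected value, so $\alpha(m,1,d)\le1/2+36/T$.

For the last statement, take $T=\lfloor\min\{m,d/2\}^{1/7}\rfloor$. The upper bound is trivial if this is less than $3$, and the lower bound is Proposition~\ref{prop:half}.
\end{proof}

We have not optimized the exponent or the constants, and the bound is informative only for very large $m$ and $d$. It determines the best guarantee that holds for all trains and lines. It does not conflict with the good performance of \texttt{RandomFit} observed by \citet{CR24} on four legs.

\section{FCFS Policies for Coaches and Groups}

A large coach pools its seats, so one might hope that the preceding bound disappears as $\omega$ grows. This section shows that it persists when there are many coaches and the line is long.

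\subsection{Isolating Seats}

Lemma~\ref{lem:isolate} fills all but $s$ seats of the train on a segment that the policy cannot locate in time. If $m$ is large compared with $s^3$, the remaining seats are likely to lie in different coaches.

\begin{lemma}[Isolation]\label{lem:isolate}
Let $2\le s\le m$ and $w\ge1$ be integers, let $N=m\omega$ and $L=\lfloor N/s\rfloor$, and suppose that $d\ge1+wL^s$. There is a random sequence of $N$ individual requests, together with a random segment $Z$ of $w$ legs, with the following properties.
\begin{enumerate}
\item[(a)] Exactly $N-s$ of the requests contain $Z$, and the other $s$ do not meet $Z$.
\item[(b)] Every FCFS policy accepts all $N$ requests. With probability at least $1-s^2(s-1)/m$, it leaves $s$ coaches with exactly one empty seat throughout $Z$, and all other coaches full throughout $Z$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $Z_0=[1,1+wL^s]$, and draw $U_1,\dots,U_s$ independently and uniformly from $[L]$. In round $h=1,\dots,s$, split $Z_{h-1}$ into $L$ equal pieces, numbered from right to left. For $j=1,\dots,U_h$, request the trip from station $0$ to the left end of piece $j$. Let $Z_h$ be piece $U_h$. The rounds use at most $sL\le N$ requests. Complete the sequence with requests for the whole line, and set $Z=Z_s$.

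The last request of round $h$ does not meet $Z_h$, and the earlier requests of that round contain $Z_h$. Since the segments are nested, (a) follows.

Every request starts at station $0$, so a coach with room on the first leg has room on every leg. All $N$ requests are therefore accepted, and each coach receives exactly $\omega$ of them. The event in (b) occurs if the last requests of the $s$ rounds go to distinct coaches.

Condition on the policy's random choices and on $U_1,\dots,U_{h-1}$. If the $j$-th request of round $h$ is presented, it goes to a coach $c_j$ that does not depend on $U_h$. The case $U_h=L$ shows that no coach occurs more than $\omega$ times among $c_1,\dots,c_L$. Hence the probability that $c_{U_h}$ also received the last request of an earlier round is at most $(h-1)\omega/L$. Since $L\ge N/(2s)$, these probabilities sum to at most $s^2(s-1)/m$.
\end{proof}

\subsection{Individual Requests}

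Theorem~\ref{thm:coaches} runs the instance of Section~\ref{sec:seats} on the isolated seats, repeating it so that the isolation requests become negligible.

\begin{theorem}\label{thm:coaches}
Let $T\ge3$ be an integer. For every $\omega\ge1$, $m\ge T^{22}$ and $d\ge(m\omega)^{T^7+1}$,
\[
\frac12\le\alpha(m,\omega,d)\le\frac12+\frac{38}{T}.
\]
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:isolate} with $s=T^7$ and $w=2sN$. The line is long enough, because $1+2sN(N/s)^s\le N^{s+1}$. Split $Z$ into $N$ segments of $2s$ legs. On each segment in turn, present an independent sequence from the distribution of Theorem~\ref{thm:seats} for $s$ seats. Let $n\ge T$ be the length of these sequences. The demand never exceeds $N$, so the combined sequence is accommodating.

The event in Lemma~\ref{lem:isolate}(b) fails with probability at most $s^3/m\le1/T$. Suppose that it holds, and condition on the policy's random choices and on all requests that precede a given copy. On that copy, the policy acts as a deterministic FCFS policy for $s$ empty seats. It therefore accepts at most $(1/2+36/T)n$ of its requests in expectation.

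The expected fraction accepted from the combined sequence is at most
\[
\frac{N+Nn\,(1/2+36/T+1/T)}{N+Nn}\le\frac12+\frac{38}{T}.
\]
Some fixed sequence attains at most this value. The lower bound is Proposition~\ref{prop:half}.
\end{proof}

For a fixed accuracy, the required number of coaches does not depend on $\omega$, and the required number of legs is polynomial in the number of seats.

\subsection{Group Requests}

Isolated seats are useless to passengers who travel together. Proposition~\ref{prop:groups} shows that no positive constant guarantee holds for all trains once pairs are allowed.

\begin{proposition}\label{prop:groups}
Let $m\ge2$, $\omega\ge2$ and $d\ge(m\omega)^4$. If group sizes one and two are allowed, every randomized FCFS policy has accommodating ratio at most $5/m$.
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:isolate} with $s=2$ and $w=mN$, which requires at most $1+mN^3/4\le N^4$ legs. Then, for each leg of $Z$, request that single leg for a group of two. The sequence is accommodating: put the two individuals who do not meet $Z$ in one coach, fill the train with the other individuals, and put all pairs in that same coach.

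With probability at least $1-4/m$, the policy has no coach with two empty seats on any leg of $Z$, and it rejects every pair. The expected fraction of passengers served is at most
\[
\frac{N+2w\cdot4/m}{N+2w}\le\frac1{2m}+\frac4m\le\frac5m .\qedhere
\]
\end{proof}

\section{\CRP{} without Fairness Constraints}

The preceding instances rely on the policy being obliged to fill the train. This section shows that, for small groups, a small rate of voluntary rejections removes almost all of the loss.

\subsection{Description of the Algorithm}

Suppose that every group has at most $\delta\omega$ members. Algorithm~\ref{alg:thin} discards each request with probability $\varepsilon$, and otherwise offers it a single random coach. All random choices are independent.

\begin{algorithm}[ht]
\begin{algorithmic}[1]
\For{each arriving request $r$}
\State with probability $\varepsilon$, reject $r$ and move to the next request;
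\State draw a coach $c$ uniformly from all $m$ coaches;
\State assign $r$ to $c$ if it fits, and reject $r$ otherwise;
\EndFor
\end{algorithmic}
\caption{\texttt{Thin}$(\varepsilon)$}
\label{alg:thin}
\end{algorithm}

\subsection{Analysis of \texttt{Thin}$(\varepsilon)$}

A union bound over the legs of an itinerary would make the guarantee depend on $d$. Theorem~\ref{thm:unfair} avoids this by merging legs into segments, of which the average passenger meets only $O(1/\varepsilon)$.

\begin{theorem}\label{thm:unfair}
Suppose that groups have at most $\delta\omega$ members, where $\delta\le1/200$, and let $\varepsilon=6\sqrt{\delta\ln(1/\delta)}$. For all $m$ and $d$, the accommodating ratio of \texttt{Thin}$(\varepsilon)$ is at least $1-7\sqrt{\delta\ln(1/\delta)}$.
\end{theorem}

\begin{proof}
The assumptions give $4\delta\le\varepsilon<1$. Fix an accommodating sequence with $P$ passengers. Partition the line from left to right into segments, making each as long as possible subject to being met by at most $(1+\varepsilon/2)m\omega$ passengers. A single leg always satisfies this condition.

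Consider a segment other than the last, extended by the next leg. More than $(1+\varepsilon/2)m\omega$ passengers meet it, and at most $m\omega$ of them use its first leg. So more than $\varepsilon m\omega/2$ passengers begin their trips on one of its other legs. These sets of legs are disjoint for different segments. There are therefore at most $2P/(\varepsilon m\omega)$ boundaries between segments. At most $m\omega$ passengers cross each boundary, so the number of pairs consisting of a passenger and a segment that the passenger meets is at most
\[
P+\frac{2P}{\varepsilon}\le\frac{3P}{\varepsilon}.
\]

Condition on a request $r$ drawing coach $c$. For a segment $\sigma$ met by $r$, let $X_\sigma$ be the total size of the other requests that meet $\sigma$ and draw $c$. If $r$ does not fit, then $X_\sigma>(1-\delta)\omega\ge(1-\varepsilon/4)\omega$ for some such $\sigma$. Each $X_\sigma$ is a sum of independent variables with values in $[0,\delta\omega]$. Its mean is at most $(1-\varepsilon)(1+\varepsilon/2)\omega\le(1-\varepsilon/2)\omega$, and its variance is at most $\delta\omega^2$. Bernstein's inequality gives
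\[
\Pr\bigl[X_\sigma>(1-\varepsilon/4)\omega\bigr]
\le\exp\left(-\frac{\varepsilon^2/16}{2\delta+\delta\varepsilon/6}\right)
\le\exp\left(-\frac{\varepsilon^2}{36\delta}\right)=\delta .
\]
Summing over the pairs of passengers and segments, the expected number of passengers who draw a coach and do not fit is at most $3\delta P/\varepsilon$. Voluntary rejections cost $\varepsilon P$ in expectation. The expected fraction lost is at most $\varepsilon+3\delta/\varepsilon\le7\sqrt{\delta\ln(1/\delta)}$.
\end{proof}

\section{Conclusions and Future Work}

For individual passengers with unit prices, one half is the best guarantee on accommodating sequences that a randomized FCFS policy can offer across all trains and lines. Every FCFS policy already attains it. Table~\ref{tab:summary} compares the three rules when the coaches are large and numerous and the line is sufficiently long. In this regime, postponing assignments or permitting voluntary rejections removes essentially all of the loss. This gives a worst-case argument for the SFCFS rule that \citet{CR24} support with experiments.

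\begin{table}[ht]
\centering
\begin{tabular}{l|cc}
Rule & Individuals & Individuals and pairs\\
\hline
Fair, postponed assignment (SFCFS) & $1$ & $1$\\
Voluntary rejections, immediate assignment & $1-o(1)$ & $1-o(1)$\\
Fair, immediate assignment (FCFS) & $1/2+o(1)$ & $o(1)$
\end{tabular}
\caption{Optimal randomized accommodating ratios with unit prices as $m,\omega\to\infty$, for $d$ sufficiently large in terms of $m$ and $\omega$.}
\label{tab:summary}
\end{table}

Several questions remain. We do not determine the optimal randomized ratio for a fixed number of seats or coaches, nor the true rate at which it approaches $1/2$. We also do not know whether voluntary rejections allow a guarantee bounded away from $1/2$ when $\omega=1$, a case that Theorem~\ref{thm:unfair} does not cover.

\end{document}
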